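# Nearly Linear Expected Behavior of a Pivoting Algorithm on Some Classes of Sign-Invariant Linear Complementarity and Linear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd proved that the lexicographic Lemke algorithm takes $O(d^2)$ expected steps on a nondegenerate, sign-invariant linear program whose smaller dimension is $d$. We give a randomized principal pivoting algorithm, in two variants, that keeps this bound under the same assumptions and is nearly linear in two cases. The first variant takes $O(d\log d)$ expected steps if the simplex tableaux are well conditioned in an average logarithmic sense. The second takes $O(d\log^2 d\,\log(dU))$ if the constraint matrix has integer entries of magnitude at most $U$ and the ratio of its dimensions is bounded away from one. For sign-invariant complementarity problems with a symmetric positive definite $n\times n$ integer matrix bounded by $U$, we obtain $O(n\log^2 n\,\log(nU))$. Each step exchanges one variable, but its ratio test compares roots of polynomials.

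**Key words:** average number of pivots, sign-invariance, linear programming, linear complementarity, regularization.

## 1. Introduction

The linear complementarity problem $(q,M)$ of order $n$ asks for vectors satisfying

$$w=Mz+q,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0. \tag{1}$$

Our main application is the linear program

$$\max\ c^Tx\quad\text{subject to}\quad Ax\le b,\quad x\ge0, \tag{2}$$

where $A$ is $m\times p$. We put $d=\min\{m,p\}$ and assume $d,n\ge2$.

Todd [18] considered random data that are nondegenerate and whose distribution is invariant under changes of sign. He bounded the expected number of steps of the lexicographic Lemke algorithm by $n(n+1)/4$ for (1), and by $\min\{(m^2+5m+11)/2,\ (2p^2+5p+5)/2\}$ for (2).

Under his assumptions on (2), our algorithm also takes $O(d^2)$ expected steps. We lower the exponent to one, up to logarithms, in two cases.

- One variant takes $O(d(1+\chi))$ steps, where $\chi$ is the mean logarithmic norm of a random tableau, defined in section 4. This is $O(d\log d)$, for all $m$ and $p$, when the entries of $A$ are independent with bounded densities and second moments.
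- The other takes $O(d\log^3d)$ steps when $A$ has integer entries bounded by a polynomial in $d$ and $m/p$ is bounded away from one. Here the signs may be the only random part of the data, and no assumption is made on condition numbers.

Neither bound depends on the magnitudes of $b$ and $c$. We prove similar bounds for (1) when $M$ is symmetric and positive definite.

These results have two limitations. We do not obtain a subquadratic bound for every sign-invariant distribution. Also, our steps are single exchanges in a regularized complementarity problem. They do not follow edges of the feasible region of (2), and they cost more than Lemke steps (see section 2).

Probabilistic analysis of pivoting goes back to Borgwardt [6] and Smale [16]. Under sign-invariance, Adler [1] and Haimovich [13] showed that one parametric path has linear expected length, leaving the problem of reaching its starting point. Todd [18], Adler and Megiddo [3], and Adler, Karp and Shamir [2] solved that problem in a quadratic number of steps. Adler and Megiddo also proved a quadratic lower bound for the lexicographic method under a stronger model. We know of no later published improvement in the sign-invariant model; see [9] for a review and [4] for an application to games. Linear programming has recently been shown to be strongly polynomial by other methods, with large exponents; see [14] for an account. Our concern, like Todd's, is the number of bases met in following a family of problems laid down in advance.

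The lexicographic method introduces constraints one at a time and pays for a whole parametric path for each. We introduce a block of constraints at once by removing a regularizing term. We also use a Gaussian right-hand side whose covariance equals the current matrix. The expected number of steps is then controlled by lengths of curves on a sphere, and our main task is to show that these curves are short.

Several ingredients are borrowed. Regularization and parametric principal pivoting are classical [8]. The counting of signs is that of [1, 13, 18]. The relation between zeros and length is from Edelman and Kostlan [11]. Dedieu, Malajovich and Shub [10] combined integral geometry with averaging over signs to bound the curvature of the central path. Our random block sizes are suggested by correlation rounding [15], and we use a matrix inequality of Tropp [19].

Section 2 gives the algorithm. Sections 3 and 4 analyze it for (1) and (2), and section 5 treats degenerate linear programs. All implied constants are absolute.

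## 2. The regularized pivoting algorithm

Let $M$ be symmetric and positive definite, so that (1) has a unique solution for every $q$ [8]. A *basis* is an index set $K$. Its basic variables are $z_i$ for $i\in K$ and $w_i$ for $i\notin K$. A *step* adds one index to $K$ or removes one.

Draw independent vectors $\xi\sim N(0,M)$ and $h\sim N(0,I)$. Independently, divide the indices into blocks $T_1,\dots,T_J$ in one of two ways.

- The **one-block method** has $J=1$.
- The **halving method** orders the indices uniformly at random and has $J=\lfloor\log_2n\rfloor$. It chooses integers $n_1,\dots,n_J$ independently and uniformly subject to
$$2^{J-j}\le n+1-n_j<2^{J-j+1}.$$
Block $T_j$ occupies positions $n_{j-1}+1,\dots,n_j$, where $n_0=0$. Thus $n_J=n$ and $1\le|T_j|\le3\cdot2^{J-j}$.

Start with $K=\emptyset$. In *stage* $j$, call the indices of $T=T_j$ *new*, and those of earlier blocks *old*. Ignore all other indices. Let $I_T$ be the diagonal indicator matrix of $T$. The stage follows the solution of

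$$w=(M+t^2I_T)z+\xi+tI_Th,\qquad w,z\ge0,\quad w^Tz=0, \tag{3}$$

as $t$ falls from $\infty$ to $0$. To begin, add to $K$ each new index with $h_i<0$. Then repeatedly lower $t$ until a basic variable is about to become negative, and exchange it for its complement.

After stage $J$ we have solved $(\xi,M)$. A *final stage* follows the solution of $((1-\lambda)\xi+\lambda q,M)$ in the same way, from $\lambda=0$ to $\lambda=1$.

We check that this works with probability one. For each basis and each $t>0$ (or $\lambda<1$), the basic variables form a nondegenerate Gaussian vector. The noise vectors for which two of them vanish at the same parameter value lie in a one-parameter algebraic family of flats of codimension two. This is a null set, so there are no ties.

For $\ell\notin K$ and $L=K\cup\{\ell\}$, elimination gives

$$z_\ell\text{ in basis }L=-f\cdot(w_\ell\text{ in basis }K),\qquad f=\big[((M+t^2I_T)_{LL})^{-1}\big]_{\ell\ell}>0. \tag{4}$$

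The two basic solutions coincide where these variables vanish, so each exchange preserves feasibility.

The initial basis of a stage is feasible for large $t$. Indeed, its new basic variables are $-h_i/t+O(t^{-2})$ or $th_i+O(1)$, and its old ones tend to their previous values, which are almost surely positive. The last basis of a stage is feasible at the endpoint by continuity. Finally, the basic variables of (3) are rational in $t$, with numerators of degree at most $2|T|+1$, so each stage is finite.

A ratio test can be done exactly with polynomially many arithmetic operations and comparisons [5]. If real roots of polynomials can be extracted, a step needs only $O(n)$ extractions of degree $O(n)$ and $O(n^2\log^2n)$ other operations. To achieve this, keep the tableau $N$ obtained from $M$ by pivoting on the old indices of $K$. Keep also an orthonormal eigenbasis $V$ of $I_{K\cap T}NI_{K\cap T}$, and the product $NI_{K\cap T}V$. These give the basic variables as partial fractions. An exchange changes the symmetric matrix by rank at most two. After deflation, the eigenbasis is updated by scaled Cauchy matrices [7], at a cost of $O(n\log^2n)$ per row [12]. Our theorems count steps only and do not use this implementation.

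## 3. The analysis for linear complementarity problems

We make two assumptions.

(a) (Definiteness) Almost surely, $M$ is symmetric and positive definite.

(b) (Sign-invariance) For every diagonal matrix $S$ with diagonal entries $\pm1$, the pair $(Sq,SMS)$ is distributed as $(q,M)$.

Let $\nu(L)$ be the number of intervals $(e^{i-1},e^i]$, $i\in\mathbb Z$, that contain an eigenvalue of $M_{LL}$. Thus $\nu(L)\le2+\ln\operatorname{cond}(M)$.

**Theorem 1.** *Under (a) and (b), both methods solve (1) in $O(n^2)$ expected steps. Moreover:*

*(i) The one-block method takes $O(n(1+\mathbb E\,\nu(L)))$ expected steps, where $L$ is a uniformly random set of indices.*

*(ii) If $M$ is first scaled symmetrically to have unit diagonal, the halving method takes*
$$O\big((n\log n+\mathbb E D)\log^2n\big),\qquad D=\ln\frac{\prod_iM_{ii}}{\det M},$$
*expected steps. For integer $M$ with diagonal entries at most $U$, this is $O(n\log^2n\,\log(nU))$.*

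By (b), we may fix $(q,M)$ and apply a uniformly random $S$. The noise can then be written $(S\xi,Sh)$, with $(\xi,h)$ independent of $S$. This multiplies the $i$th basic variable of every basis by $S_{ii}$.

Put $\tau=t^2=e^{-s}$. With $f$ as in (4), define

$$\rho=\frac{d\ln f}{ds},\qquad \Lambda(K,\ell)=\int_{-\infty}^{\infty}\sqrt{\rho(1-\rho)}\,ds .$$

**Lemma 1.** *Given the blocks, the expected number of steps is at most*
$$2n+\frac1{2\pi}\sum_{j=1}^J\ \sum_\ell\ \operatorname{avg}_K\Lambda(K,\ell).$$
*Here $\ell$ ranges over the indices present in stage $j$, and $K$ over all subsets of the other indices present. Also, $\Lambda(K,\ell)\le2\pi(2|T_j|+1)$.*

*Proof.* Starting the stages takes at most $n$ steps in all. Every other step occurs at a zero of the variables in (4), for some pair $(K,\ell)$.

Suppose $k$ indices are present. At such a zero, the other $k-1$ basic variables are nonzero, so they are all positive with probability $2^{1-k}$ over $S$. There are $2^{k-1}$ choices of $K$. The expected count is therefore at most the sum over $\ell$ of the average number of zeros. In the final stage the variables are affine in $\lambda$, so this sum is at most $n$.

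For the other stages, restrict all vectors and matrices to $L$. Write $\xi=Cg$, where $CC^T=M$ and $g$ is standard Gaussian, and put $G_t=(M+t^2I_T)^{-1}$. Then
$$z_\ell=-\psi(t)^T(g,h),\qquad \psi(t)=(C^TG_te_\ell,\ tI_TG_te_\ell),\qquad\|\psi\|^2=f.$$
By the integral-geometric formula of [11], the expected number of zeros is $1/\pi$ times the length of the curve $\psi/\|\psi\|$.

The identity $G_t+G_{t'}=G_t\big(2M+(t^2+t'^2)I_T\big)G_{t'}$ gives
$$\|\psi(t)-\psi(t')\|^2=(t-t')^2\,e_\ell^TG_tI_TG_{t'}e_\ell .$$
Hence $\|d\psi/dt\|^2=-df/d\tau$, or $\|d\psi/ds\|^2=\rho f/4$. The radial component of $d\psi/ds$ is $\rho\sqrt f/2$. So the normalized curve has squared speed $\rho(1-\rho)/4$, and the expected number of zeros is $\Lambda/(2\pi)$.

The last assertion follows from the degree bound in section 2. ∎

**Lemma 2.** *For the one-block method, $\Lambda(K,\ell)=O(\nu(L))$, where $L=K\cup\{\ell\}$.*

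*Proof.* We have $f=\sum_kc_k/(\lambda_k+\tau)$, where the $\lambda_k$ are the eigenvalues of $M_{LL}$ and $c_k\ge0$. Thus $\rho$ is the mean of $\tau/(\lambda_k+\tau)$ under probability weights proportional to $c_k/(\lambda_k+\tau)$.

The values of $\ln\tau$ within distance one of some $\ln\lambda_k$ have measure at most $3\nu(L)$. The remaining values form at most $\nu(L)+1$ intervals, and it suffices to show that each contributes $O(1)$.

On one such interval, let $\lambda^-<\tau<\lambda^+$ be the neighboring eigenvalues, with $0$ or $\infty$ in place of a missing one. Let $\alpha$ be the total weight of the eigenvalues below $\tau$. Then $\rho\le\alpha+\tau/\lambda^+$ and $1-\rho\le1-\alpha+\lambda^-/\tau$, so
$$\sqrt{\rho(1-\rho)}\le\sqrt{\min\{\alpha,1-\alpha\}}+\sqrt{\tau/\lambda^+}+\sqrt{\lambda^-/\tau}.$$
Each of the last two terms has integral at most $2$. The first vanishes if $\alpha$ is identically $0$ or $1$. Otherwise, the derivative of $\ln(\alpha/(1-\alpha))$ in $s$ is the mean of $\tau/(\lambda_k+\tau)$ over the lower eigenvalues minus its mean over the upper ones. This is at least $(e-1)/(e+1)$, so the first term also has bounded integral. ∎

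An integer matrix may have eigenvalues on many scales, so part (ii) needs a finer argument. For the next three lemmas, let $M$ be the Gram matrix of $n$ independent vectors in $\mathbb R^n$ of length at most one.

Given $(K,\ell)$, project all vectors orthogonally to those of the old indices in $K$. Let $a_1,\dots,a_v$ be the projected vectors of the new indices in $K$, and let $a$ be that of $\ell$. Put
$$H=\sum_{r\le v}a_ra_r^T,\qquad R=\tau(H+\tau I)^{-1},\qquad F(\tau)=\tau+a^TRa .$$
Taking Schur complements shows that $1/f=F$ if $\ell$ is new, and $1/f=F-\tau$ if $\ell$ is old.

Let $\delta$ be the squared distance from $a$ to the span of $a_1,\dots,a_v$, so that $\delta\le a^TRa\le1$. For each integer $i\ge0$, let $\Pi_i$ be the spectral projector of $H$ for the interval $(e^{-i-1},e^{-i}]$. Set
$$k_i=\operatorname{rank}\Pi_i,\qquad\gamma_i=\|\Pi_ia\|^2/F(e^{-i})\le2 .$$

**Lemma 3.** *Whether $\ell$ is old or new,*
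$$\Lambda(K,\ell)=O\Big(\log n+\ln(1/\delta)+\sum_{i\ge0}\sqrt{\gamma_i}\Big).$$

*Proof.* We use $\tau\,dR/d\tau=R(I-R)$. If $\ell$ is new, then $1-\rho=a^TR^2a/F\le1/\tau$. If it is old, then $\rho\le\|I-R\|\le n/\tau$. Thus $s\le0$ contributes $O(\log n)$.

For $s\ge0$, the function $\Phi(s)=F(e^{-s})$ decreases from a value in $[1,2]$ to $\delta$. Call $s$ *bad* if $s\le\ln(1/\delta)$, or if
$$\Phi(s)<\Phi(s')e^{-(s-s')/2}\quad\text{for some }s'\in[0,s].$$
In the second case, the nonnegative function $-(\ln\Phi)'$ has average above $1/2$ on $[s',s]$. Its total integral is at most $\ln(2/\delta)$. By the Hardy–Littlewood maximal inequality, the bad values have measure $O(1+\ln(1/\delta))$.

If $s\ge0$ is not bad, then $\tau\le\delta$, so $1/f\ge\Phi(s)/2$. Also $\Phi(s)\ge\Phi(i)e^{-|s-i|/2}$ for every $i\ge0$. An eigenvalue $\lambda$ of $H$ gives the eigenvalue $\lambda\tau/(\lambda+\tau)^2$ of $R(I-R)$. This is at most $\tau$ when $\lambda>1$, and at most $e^{1-|s-i|}$ when $\lambda$ lies in the $i$th interval. Therefore
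$$\rho\le\frac2{\Phi(s)}\Big(2e^{-s}+\sum_ie^{1-|s-i|}\|\Pi_ia\|^2\Big)\le4e^{-s/2}+2e\sum_i\gamma_ie^{-|s-i|/2}.$$
Take square roots term by term and integrate. ∎

For $0\le k<n$, choose one of the original vectors and $k$ others uniformly at random. Let $\theta_k$ be the mean of $-\ln\operatorname{dist}^2$, where the distance is from the first vector to the span of the others. The $\theta_k$ are nonnegative and nondecreasing. Gram–Schmidt orthogonalization gives

$$\theta_0+\dots+\theta_{k-1}=\operatorname{avg}_{|L|=k}\ \ln(1/\det M_{LL}). \tag{5}$$

Now choose $u$ old indices of $K$, $v$ new indices of $K$, and $\ell$, uniformly and without repetition. Let $\bar\Lambda(u,v)$ be the mean of the larger of the two values of $\Lambda(K,\ell)$, for $\ell$ old and $\ell$ new.

**Lemma 4.** *If $u+V\le k<n$, then*
$$\sum_{v=0}^V\bar\Lambda(u,v)=O\big((V+1)(\theta_k+\log n)\log n\big).$$

*Proof.* Choose the $u$ old indices and project as above. List the remaining vectors in random order as $a_1,a_2,\dots$. For each $v$ take $a=a_{v+1}$, and write $\gamma_{i,v}$ and $k_{i,v}$ for the quantities above. Since $\mathbb E\ln(1/\delta)=\theta_{u+v}\le\theta_k$, Lemma 3 leaves us to bound $\sum_{v,i}\mathbb E\sqrt{\gamma_{i,v}}$.

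*Ranks.* The nonzero eigenvalues of $H$ have sum at most $v$. Their product is the Gram determinant of $a_1,\dots,a_v$, whose negative logarithm has mean at most $v\theta_k$. Since the logarithms of the eigenvalues above one sum to at most $v$,

$$\mathbb E\sum_i(i+1)k_{i,v}\le v(2+\theta_k). \tag{6}$$

We have $\sqrt{\gamma_{i,v}}\le\sqrt2\,k_{i,v}$. So the terms with $i\ge n$ contribute $O(1+\theta_k)$ for each $v$.

*Weights.* Fix $i<n$ and put $\tau=e^{-i}$. Lift each vector $a$ to $\hat a=(a,\sqrt\tau\,e_a)\in\mathbb R^{2n}$, where the $e_a$ are distinct coordinate vectors.

Let $\mathcal A_r$ be the set of vectors left after removing $a_1,\dots,a_r$. For $a\in\mathcal A_r$, consider the component of $\hat a$ orthogonal to $\hat a_1,\dots,\hat a_r$. Denote its squared length by $F_r(a)$ and its unit direction by $\phi_r(a)$. Then $F_v(a)$ is the quantity $F(\tau)$ above. Define
$$\alpha_r(a)=\frac1{|\mathcal A_r|F_r(a)},\qquad\omega_{i,v}(a)=\frac{\alpha_v(a)}{\sum_{r\le v}\alpha_r(a)} .$$

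Given $a_1,\dots,a_v$, the vectors $a_{v+1}$ and $a_{V+1}$ have the same distribution. For $a=a_{V+1}$, the inequality $1-1/x\le\ln x$ and telescoping give
$$\sum_{v\le V}\omega_{i,v}(a)\le1+\ln\frac{\sum_{r\le V}\alpha_r(a)}{\alpha_0(a)}\le1+\ln\frac{2n^2}{F_V(a)} .$$
Consequently

$$\sum_{v\le V}\mathbb E\,\omega_{i,v}(a_{v+1})\le1+\ln(2n^2)+\theta_k. \tag{7}$$

*Concentration.* Put $X_r=\phi_r(a_{r+1})\phi_r(a_{r+1})^T$. Let $C_r$ be its conditional mean given the old indices and $a_1,\dots,a_r$, and set
$$Z_v=\sum_{r<v}(C_r/2-X_r).$$
Corollary 3.3 of [19], a consequence of Lieb's theorem, states that
$$\mathbb E\operatorname{tr}\exp(Y+X)\le\operatorname{tr}\exp(Y+\log\mathbb Ee^X)$$
for fixed symmetric $Y$ and random symmetric $X$. Since $X_r$ is a projector, conditionally we have
$$\log\mathbb Ee^{-X_r}=\log\big(I-(1-e^{-1})C_r\big)\preceq-C_r/2 .$$
Induction gives $\mathbb E\operatorname{tr}e^{Z_v}\le2n$. Thus $\zeta=\max\{0,\lambda_{\max}(Z_v)\}$ satisfies $\Pr(\zeta>y)\le2ne^{-y}$ for $y\ge0$.

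Let $x$ be a unit vector in the range of $\Pi_i$, and put
$$\hat x=\Big(x,\ -\tau^{-1/2}\sum_{r=1}^v(x^Ta_r)e_{a_r}\Big).$$
This vector is orthogonal to $\hat a_1,\dots,\hat a_v$, and $\|\hat x\|^2=1+x^THx/\tau\le2$. In particular, $X_r\hat x=0$ for $r<v$. For $a\in\mathcal A_v$ and $r\le v$, we have $\hat x^T\phi_r(a)=x^Ta/\sqrt{F_r(a)}$. Hence
$$\frac1{|\mathcal A_v|}\sum_{a\in\mathcal A_v}\frac{(x^Ta)^2}{F_v(a)\,\omega_{i,v}(a)}
=\sum_{a\in\mathcal A_v}(x^Ta)^2\sum_{r\le v}\alpha_r(a)
\le\sum_{r\le v}\hat x^TC_r\hat x\le2(1+2\zeta).$$

Sum over an orthonormal basis of the range of $\Pi_i$ and take expectations. Using $k_{i,v}\le n$ and $\mathbb E(\zeta-4\ln n)^+\le2n^{-3}$, we obtain

$$\mathbb E\frac{\gamma_{i,v}}{\omega_{i,v}(a_{v+1})}=O\big((\mathbb Ek_{i,v}+n^{-2})\log n\big). \tag{8}$$

*Summation.* By Cauchy–Schwarz, with sums over $v\le V$ and $i<n$,
$$\sum\mathbb E\sqrt{\gamma_{i,v}}\le\Big(\sum(i+1)\,\mathbb E\frac{\gamma_{i,v}}{\omega_{i,v}}\Big)^{1/2}\Big(\sum\frac{\mathbb E\,\omega_{i,v}}{i+1}\Big)^{1/2}.$$
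The first sum on the right is $O((V+1)^2(1+\theta_k)\log n)$, by (6) and (8). The second is $O((\theta_k+\log n)\log n)$, by (7). ∎

Lemma 4 controls only an average over $v$. The random block sizes supply that average.

**Lemma 5.** *If all diagonal entries of $M$ are at most one, then for each $0\le k<n$ the halving method takes*
$$O\Big(n(\theta_k+\log n)\log^2n+n^2\Pr\big[\operatorname{Bin}(n,\tfrac12)>k\big]\Big)$$
*expected steps.*

*Proof.* Consider stage $j$ in Lemma 1, and put $\mu=2^{J-j}$. Treat old and new $\ell$ separately; there are at most $n$ of each. Let $K$ have $u$ old and $v$ new indices. Since the order is random, the conditional mean of $\Lambda$ is at most $\bar\Lambda(u,v)$.

Given $n_{j-1}$ and $u$, the variable $v$ is binomial with $|T_j|$ or $|T_j|-1$ trials. This number of trials is uniform on $\mu$ consecutive integers. So each value $v$ has probability at most
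$$\frac1\mu\sum_{r\ge v}\binom rv2^{-r}=\frac2\mu .$$
Also $v\le3\mu$. Apply Lemma 4 with $V=\min\{3\mu,k-u\}$. It shows that the sets with $u+v\le k$ contribute $O(n(\theta_k+\log n)\log n)$ to this stage.

The event $u+v>k$ has probability at most $\Pr[\operatorname{Bin}(n,\frac12)>k]$. On it we use $\Lambda=O(\mu)$, from Lemma 1. There are $O(\log n)$ stages, and their values of $\mu$ sum to less than $n$. ∎

*Proof of Theorem 1.* The quadratic bound follows from Lemma 1. For (i), Lemma 2 and the inequality
$$\sum_\ell\operatorname{avg}_K\nu(K\cup\{\ell\})\le2n\operatorname{avg}_L\nu(L)$$
give the result.

For (ii), take $k=\lfloor3n/4\rfloor$ in Lemma 5. By (5) and monotonicity, $\theta_k\le D/(n-k)\le4D/n$. The binomial tail is at most $e^{-n/8}$. For integer $M$ we have $\det M\ge1$, so $D\le n\ln U$. ∎

The exponent one cannot be lowered. For nondegenerate $q$, each basis solves (1) for exactly one $S$. The solution basis therefore has $n/2$ indices on average, and any method starting from the empty basis needs that many steps.

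## 4. The analysis for linear programming

We adopt Todd's assumptions on (2).

(c) (Nondegeneracy) Almost surely, all square submatrices of $A$ are nonsingular, every solution of $u+Ax=b$ has at least $m$ nonzero components, and every solution of $A^Tu-v=c$ has at least $p$.

(d) (Sign-invariance) For all sign matrices $S_1,S_2$, the triple $(S_1AS_2,S_1b,S_2c)$ is distributed as $(A,b,c)$.

To *solve* (2) means to find optimal primal and dual solutions, or a certificate that one of the two programs is infeasible. Passing to the dual preserves (c) and (d), so we assume $m\ge p=d$.

Let $A'$ consist of the first $\min\{m,15d\}$ rows of $A$. For a column basis $B$ of $[I\ A']$, let $\Gamma_B$ be its tableau: the basis inverse times the matrix of nonbasic columns. Define
$$\chi=\mathbb E\ln(1+\|\Gamma_B\|),$$
where the norm is spectral and the mean is over the data and a uniformly random basis.

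**Theorem 2.** *Under (c) and (d), both methods, applied as described below, solve (2) in $O(d^2)$ expected steps. Moreover:*

*(i) The one-block method takes $O(d(1+\chi))$ expected steps.*

*(ii) Suppose $A$ has integer entries of magnitude at most $U$, and $m\ge(1+\eta)d$ with $0<\eta\le1$. Then the halving method takes $O(\eta^{-2}d\log^2d\,\log(dU))$ expected steps.*

We first reduce (2) to a positive definite problem of order $n=m+p$. Put
$$W=\{(u,A^Tu)\},\qquad W^\perp=\{(-Ax,x)\},\qquad w^0=(0,-c),\qquad y^0=(b,0).$$
Optimal pairs correspond to complementary nonnegative vectors $w\in w^0+W$ and $y\in y^0+W^\perp$. Let $P$ be the orthogonal projector onto $W$. For $0<\epsilon<1$, set

$$M=P+\epsilon^2(I-P),\qquad q=(I-P)w^0-Py^0/\epsilon. \tag{9}$$

The sign changes in (d) replace $(q,M)$ by $(Sq,SMS)$, where $S=\operatorname{diag}(S_1,S_2)$. Thus (a) and (b) hold. The diagonal entries of $M$ are at most one.

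The basic variables of (9) are rational functions of $\epsilon$. Take $\epsilon$ below every positive zero of those that do not vanish identically, over all bases. This condition does not involve $S$. For rational data, a root bound supplies such an $\epsilon$. For real data, $\epsilon$ can be carried as an infinitesimal, with $\xi=(P+\epsilon(I-P))g$ for a standard Gaussian $g$. Our bounds are uniform in $\epsilon$, so by Fatou's lemma they hold in that case too.

**Lemma 6.** *A basis solving (9) for such an $\epsilon$ yields a solution of (2) in the sense above. If $c=0$, it decides primal feasibility. Assumption (c) is not needed.*

*Proof.* The basis remains feasible as $\epsilon\downarrow0$. With $y=\epsilon z$, its solution satisfies
$$w-\epsilon y\in w^0+W,\qquad y-\epsilon w\in y^0+W^\perp .$$
If $(w,y)$ stays bounded, its limit is an optimal pair.

Otherwise, orthogonality and $w^Ty=0$ give
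$$\epsilon(\|w\|^2+\|y\|^2)+(y^0)^T(w-\epsilon y)+(w^0)^T(y-\epsilon w)=(w^0)^Ty^0 .$$
Comparing leading terms shows that the pole of $(w,y)$ at zero is simple. Its residue $(\bar w,\bar y)$ is nonnegative, lies in $W\times W^\perp$, and satisfies
$$(y^0)^T\bar w+(w^0)^T\bar y=-\|\bar w\|^2-\|\bar y\|^2<0 .$$
A negative first term certifies primal infeasibility, and a negative second term certifies dual infeasibility. The second term vanishes when $c=0$. ∎

**Lemma 7.** *Let $B$ be a column basis of $[I\ A]$, with tableau $\Gamma_B$, such that $B\cap L$ is a maximal independent subset of $L$. For the matrix (9),*
$$\nu(L)\le3+\ln(1+\|\Gamma_B\|^2).$$
*If $A$ has integer entries of magnitude at most $U$, every basis $B$ satisfies $\det P_{BB}\ge(1+mU^2)^{-p}$.*

*Proof.* The vectors $Pe_i$ have Gram matrix $P$ and the same linear dependencies as the columns of $[I\ A]$. Removing those in $L\setminus B$ preserves the range of $\sum_{i\in L}Pe_ie_i^TP$, and cannot increase its least positive eigenvalue. By interlacing, the least positive eigenvalue of $P_{LL}$ is therefore at least
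$$\lambda_{\min}(P_{BB})=\min_{0\ne w\in W}\frac{\|w_B\|^2}{\|w\|^2}=\frac1{1+\|\Gamma_B\|^2}.$$
Every eigenvalue of $M_{LL}$ either equals $\epsilon^2$ or lies between this number and one. This proves the first assertion.

For the second, $P=[I\ A]^T(I+AA^T)^{-1}[I\ A]$. So $\det P_{BB}$ is the square of a nonzero integer divided by $\det(I+A^TA)$. Apply Hadamard's inequality. ∎

We can now specify the procedure. If $m\le15d$, solve (9) directly. Otherwise, use (9) with $c=0$ to test the feasibility of the first $16d$ inequalities, namely $x\ge0$ and the rows of $A'$. Stop if they are infeasible.

If they are feasible, test the first $32d,64d,\dots$ inequalities in turn, again stopping at infeasibility. On reaching the full system, solve (2) itself. For these later problems use the least-index criss-cross method [17], which never repeats a basis.

*Proof of Theorem 2.* We first show that the later problems cost less than one step on average. By (c), each feasible sign choice for the first $N$ inequalities defines a full-dimensional region of an arrangement of $N$ hyperplanes in $\mathbb R^d$. Feasibility thus has probability at most
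$$2^{-N}\sum_{i\le d}\binom Ni\le2^{-N}(eN/d)^d .$$
The next problem has at most $(2eN/d)^d$ bases. Writing $N=xd$, the expected total is at most
$$\sum_{x=16,32,64,\dots}(2e^2x^22^{-x})^d<1 .$$

We may therefore assume $A=A'$, so that $n\le16d$. The quadratic bound follows from Theorem 1.

For (i), assumption (c) makes every set of $m$ columns of $[I\ A]$ a basis. Given a uniformly random $L$, choose $B$ uniformly among its subsets or supersets of size $m$. Then $B$ is a uniformly random basis, and Lemma 7 gives $\mathbb E\nu(L)\le3+2\chi$. Apply Theorem 1(i).

For (ii), take $k=\lfloor n/2+\eta d/4\rfloor$, so that $m-k\ge\eta d/4$. Since $M\succeq P$, equation (5) and Lemma 7 give
$$\theta_k\le\frac{d\ln(1+mU^2)}{m-k}\le\frac4\eta\ln(1+15dU^2).$$
By Hoeffding's inequality,
$$\Pr\big[\operatorname{Bin}(n,\tfrac12)>k\big]\le e^{-\eta^2d/128}\le\frac{128}{\eta^2d}.$$
Lemma 5 completes the proof. ∎

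**Corollary.** *Suppose (c) and (d) hold. Suppose also that, up to signs of rows and columns, $A$ has independent entries with second moments at most one and densities at most $Q$, where $Q\ge1$. Then the one-block method takes $O(d\log(dQ))$ expected steps.*

*Proof.* A basis corresponds to a square submatrix $A_0$ of $A'$, possibly empty. Block elimination gives
$$\|\Gamma_B\|\le(1+\|A'\|)^2(1+\|A_0^{-1}\|).$$
These norms are unaffected by signs, and $\mathbb E\|A'\|^2\le15d^2$. By Cramer's rule, each entry of $A_0^{-1}$ has the form $1/(A_{ij}-\beta)$, with $\beta$ independent of $A_{ij}$. Hence $\Pr(\|A_0^{-1}\|>x)\le2Qd^3/x$, and $\chi=O(\log(dQ))$. ∎

The entries need not have equal distributions, or mean zero before the signs are applied. For example, the bound is $O(d\log d)$ for any matrix with entries in $[-1,1]$, perturbed by independent Gaussian noise of standard deviation $d^{-O(1)}$ and then given random row and column signs.

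## 5. Extension to degenerate linear programs

Theorem 1 and Lemmas 6 and 7 require no nondegeneracy. Under (d) alone, we may apply the one-block method directly to (9), with $n=m+p$. Its expected number of steps is then
$$O\Big(n\min\Big\{n,\ 1+\mathbb E\max_B\ln(1+\|\Gamma_B\|)\Big\}\Big),$$
where $B$ ranges over the bases of $[I\ A]$. If $A$ is totally unimodular, all tableau entries are $0$ or $\pm1$. The bound is then $O(n\log n)$, however degenerate $b$ and $c$ may be.

For an arbitrary integer matrix bounded by $U$, take $B$ as in Lemma 7. The positive eigenvalues of $P_{LL}$ are at most one, and their product is at least $\det P_{BB}\ge(1+mU^2)^{-p}$. Hence $\nu(L)^2=O(p\log(nU))$, and the expected number of steps is $O(n\sqrt{p\log(nU)})$.

We do not know whether a nearly linear bound holds for all square matrices with polynomially bounded integer entries. Nor do we know whether sign-invariance alone permits $o(d^2)$ steps for a method of this kind.
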